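# False stops of mean-field annealing in the dilute random k-cardinality assignment problem

Claude

*Autonomous unpublished manuscript*

In the $k$-cardinality assignment problem, $k$ disjoint pairs of least total cost are selected from an $N_1\times N_2$ cost matrix. The algorithm UMatching of Koehl and Orland cools a mean-field relaxation of this problem, stops when exactly $k$ entries of the plan exceed $1/2$, and rounds. We show that the output need not be optimal, contrary to the theorem behind this rule, and we find the order of the error probability for independent exponential costs. We assume that the mean-field equations are solved exactly and that $N_1$, $N_2$, and $k$ grow in proportion to $N=\sqrt{N_1N_2}$. We also assume an explicit dilution condition, which holds for square matrices with $k\le N/2$. If the inverse temperature is multiplied by $e^\eta$ at each stage, with $0<\eta\le2$, the error probability is of order $\min(1,\eta^{-1}N^{-1/4})$. It is thus of order $N^{-1/4}$ for the published schedule. It tends to one when $\eta N^{1/4}\to0$, so sufficiently slow cooling almost always gives a nonoptimal answer. Counting the large row and column sums as well restores exactness.

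## I. INTRODUCTION

Suppose that $N_1$ agents and $N_2$ tasks are available, that each agent-task pair has a cost, and that only $k$ disjoint pairs are wanted. Finding the cheapest choice is the $k$-cardinality assignment problem [2]. Koehl and Orland [1] approach it by statistical physics, extending methods developed for the balanced case $k=N_1=N_2$ [3,4]. Their algorithm computes a fractional plan at decreasing temperatures, and they prove that this plan converges to the optimum when the optimum is unique. To decide when to stop, they count the entries above $1/2$. Their Theorem 7 states that rounding is exact once this count equals $k$.

Earlier analyses mostly ask how low the temperature must be. Cominetti and San Martín [5] and Weed [6] obtain exponential convergence for entropic penalties. Friedlander [7] studies when quadratic regularization becomes exact for Gaussian costs. Shkrob [8] computes the limiting free energy of the exact Gibbs measure of the balanced random problem. We know of no estimate of the probability that the termination criterion of Ref. [1] accepts a wrong answer.

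This paper has three aims:

(i) to show that the criterion is not valid, and to correct it;

(ii) to prove matching upper and lower bounds on its error probability for the exponential ensemble used as a test in Ref. [1], in a dilute range of $k$;

(iii) to prove that, in this range, the error probability tends to one under slow cooling.

The exponent $1/4$ has a simple heuristic origin. At inverse temperature $\beta$, about $m=N^2/\beta$ pairs are undecided. The count fluctuates by $\sqrt m$, so it equals $k$ by accident with probability about $m^{-1/2}$. The accident is harmless unless undecided pairs compete for an agent or a task, which becomes likely when $m\gtrsim\sqrt N$. The risk per stage therefore peaks at $N^{-1/4}$. Slower cooling offers more chances for the accident.

Section II recalls the mean-field equations and treats (i). Section III states the main theorem and its ingredients, and Sec. IV discusses its scope. The longer proofs are in the Appendices.

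## II. MEAN-FIELD k-CARDINALITY ASSIGNMENT PROBLEM

### A. Saddle point equations

We view rows and columns as vertices and matrix entries as edges, and assume $k<\min(N_1,N_2)$. A *plan* is a nonnegative matrix $G$ with row and column sums at most 1. Its *coordinates* $z_f$ are the entries $z_e=G_e$ and the vertex sums $z_v=\sum_{e\ni v}G_e$. A matching $M$ is a plan with coordinates $M_f\in\{0,1\}$. Put
$$h(y)=\frac1{1+e^y},\qquad L(z)=\ln\frac z{1-z}.$$

Eliminate the row and column multipliers from Eqs. (10) and (11) of Ref. [1], and write $\nu=-x$ for the remaining one. This gives
$$L(z_e)+L(z_i)+L(z_j)=\beta(\nu-C_e),\qquad e=(i,j).\tag{1}$$
The solution $G(\beta,\nu)$ is the plan that minimizes
$$\Psi(G)=\beta\sum_e(C_e-\nu)G_e+\sum_f[z_f\ln z_f+(1-z_f)\ln(1-z_f)].$$
For a variation $u$ with vertex sums $u_v$, the Hessian satisfies
$$u^THu=\sum_f\frac{u_f^2}{z_f(1-z_f)}\ge4\sum_eu_e^2.\tag{2}$$

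The total mass $K(\beta,\nu)=\sum_eG_e$ increases strictly with $\nu$. The mean-field plan at $\beta$ is obtained at the value $\nu(\beta)$ where $K=k$. Since $z_e\le z_i,z_j$, Eq. (1) implies
$$G_e\le h\big(\beta(C_e-\nu)/3\big).\tag{3}$$

### B. Termination criterion

There is a *stop* at $\beta$ if exactly $k$ entries of the mean-field plan exceed $1/2$. These entries form a matching. The stop is *false* if this matching is not optimal.

False stops exist. Take $k=2$, $\beta=1$, $\nu=2$, and define $C$ by Eq. (1) from
$$G=\frac1{100}\begin{pmatrix}53&1&1&1\\1&51&1&1\\1&1&43&45\end{pmatrix}.$$
To two decimals, $C_{11}=1.44$, $C_{22}=1.68$, $C_{33}=0.29$, and $C_{34}=0.12$. All other costs exceed 4. Rounding gives a matching of cost $3.12$, while the unique optimum costs $1.56$.

This contradicts Theorem 7 of Ref. [1]. Its proof asserts, in Lemma 1 of that paper, that adding $a_i+b_j$ to the costs shifts the cost of every plan equally. The shift is in fact $\sum_ia_iz_i+\sum_jb_jz_j$. It is constant in the balanced case, but in general it depends on the plan.

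Call a vertex $v$ *frustrated* if $z_v>1/2$ although no entry at $v$ exceeds $1/2$.

*Property 1.* At a false stop, some vertex is frustrated.

*Proof.* If none is, the rounded matching $M$ has $M_f=1$ exactly when $z_f>1/2$. For any other $k$-matching $M'$, Eq. (1) then gives
$$\beta\sum_eC_e(M'_e-M_e)=\sum_fL(z_f)(M_f-M'_f)>0.\qquad\blacksquare$$

It is therefore correct to stop when exactly $k$ entries, exactly $k$ row sums, and exactly $k$ column sums exceed $1/2$. If the optimum is unique, this eventually happens, by Theorem 5 of Ref. [1].

## III. ERROR PROBABILITY FOR RANDOM COST MATRICES

### A. Main result

Let the costs be independent exponential variables of mean 1. Let $N=\sqrt{N_1N_2}\to\infty$ with
$$N_1/N\to a_1,\qquad N_2/N\to a_2,\qquad k/N\to\alpha,\qquad0<\alpha<\min(a_1,a_2).$$
We call the problem *dilute* if
$$c_*:=\frac1{a_1+a_2-\alpha}\ln\frac1{(a_1-\alpha)(a_2-\alpha)}<1.\tag{4}$$
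For square matrices with $\alpha\le1/2$, we have $c_*<0.93$. The proportions used in Fig. 1 of Ref. [1], namely $2000\times3000$ with $k=1000$, give $c_*\approx0.67$.

The algorithm visits the *stages* $\beta_t=\beta_0e^{\eta t}$, $t\ge1$, solves the mean-field equations exactly, and rounds at the first stop. The step $\eta\in(0,2]$ may depend on $N$. The initial value $\beta_0>0$ may depend on $N$ and on the largest cost $C_{\max}$, provided that $\beta_0\le N$ when $C_{\max}\ge1$. UMatching uses $\beta_0=1/C_{\max}$ and $e^\eta=\sqrt{10}$. Let $P_{\rm err}$ be the probability that the output is not optimal.

*Theorem 1.* For a dilute problem there are constants $b,b'>0$, depending only on $a_1,a_2,\alpha$, such that for large $N$
$$b\min\Big(1,\frac1{\eta N^{1/4}}\Big)\le P_{\rm err}\le b'\min\Big(1,\frac1{\eta N^{1/4}}\Big).$$
Moreover, $P_{\rm err}\to1$ if $\eta N^{1/4}\to0$.

### B. Typical cost matrices

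Fix $c_*<c_1<c_2<1$, and let $\Gamma$ be the graph of edges of cost at most $c_2/N$. A *cluster* $X$ is a component of $\Gamma$ with at least one edge. Its size $d_X$ counts both edges and vertices. An *isolated edge* is a cluster with one edge.

A *claw* is a row joined to three columns. Let $A\ge1$ be a large constant and put $\kappa=\alpha/(400A)$. An edge or a claw is *shielded* if its own costs are at most $A/N$, while the other edges $e$ meeting it have $C_e\le1.4\ln N$ and
$$\sum_e\exp[-(NC_e/A-1)/3]\le\kappa/4.\tag{5}$$
These other edges then cost more than $A/N$. In particular, a shielded edge of $\Gamma$ is isolated.

Let $U_j$ be the least cost of $j$ pairs. It is convex in $j$. We call its increments $\lambda_j=U_j-U_{j-1}$ the *levels*.

*Property 2.* For a suitable $A$, the following hold on an event $\mathcal T$ of probability $1-O(1/N)$.

(a) The $k$th smallest cost exceeds $\alpha/(2N)$, and $\nu(\beta)<A/N-1/\beta$ for all $\beta$. This already holds on an event $\mathcal T_0\supset\mathcal T$ that depends only on which costs lie below $\alpha/(2N)$ and below $A/N$.

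(b) $C_{\max}>1.5\ln N$, and there are $\Omega(N)$ shielded claws.

(c) Every interval $I\subset[0,A/N]$ of length at least $N^{-1.99}$ contains $O(N^2|I|)$ costs, of which $\Omega(N^2|I|)$ belong to shielded edges.

(d) Each cluster has at most one cycle and size $O(\ln N)$. Also, $\sum_Xd_X^{20}=O(N)$.

(e) The level $\lambda_k$ and all $\nu(\beta)$ with $\beta\ge N^{1.1}$ lie in $[\alpha/(2N),c_1/N]$.

*Proof.* See Appendix A. ∎

By Eq. (3), an entry above $1/2$ has cost below $\nu$. On $\mathcal T_0$, every stop therefore satisfies
$$\frac\alpha{2N}<\nu(\beta)<\frac AN-\frac1\beta,\qquad\beta>\frac NA.\tag{6}$$
Equations (3) and (5) then show that the other edges meeting a shielded edge or claw carry total mass at most $\kappa/4$.

### C. Upper bound

Let $\mathcal S_\beta$ be the event of a stop at $\beta$, and $\mathcal F_\beta$ the event that some vertex is frustrated. Write $P'$ for probability conditional on $C_{\max}$, which fixes the stages.

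*Property 3.* For $\beta\le N^{15/8}$,
$$P'(\mathcal S_\beta\cap\mathcal F_\beta\cap\mathcal T)=O(\sqrt\beta/N)\,P'(\mathcal F_\beta).$$

*Proof.* See Appendix C. ∎

*Property 4.* For $N^{1.1}\le\beta\le N^{15/8}$, we have $P'(\mathcal F_\beta\cap\mathcal T)=O(N^3/\beta^2)$. For larger $\beta$, this probability is at most $N^{o(1)}\min(N^{-3/4},N^2/\beta)$.

*Proof.* See Appendix D. ∎

By Property 1, an error requires $\mathcal S_\beta\cap\mathcal F_\beta$ at some stage. The function $(\sqrt\beta/N)\min(1,N^3/\beta^2)$ equals $N^{-1/4}$ at $\beta=N^{3/2}$ and decays as a power on both sides. Its sum over the stages is $O(N^{-1/4}/\eta)$. The stages beyond $N^{15/8}$ contribute $N^{-3/4+o(1)}/\eta$. After averaging over $C_{\max}$, all terms involving the complement of $\mathcal T$ contribute $O(1/(\eta N))$. This proves the upper bound in Theorem 1.

### D. Lower bound

One claw with nearly equal costs spoils every early stop.

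*Property 5.* Suppose that $\mathcal T_0$ holds and that some shielded claw has costs below $\alpha/(2N)$ and within $T$ of one another. Then every stop with $\beta\le1/T$ is false.

*Proof.* Suppose that a claw edge $e$ has $G_e>1/2$. Another claw edge $e'$ then has $G_{e'}<1/4$, and its column sum is below $1/2$. Subtracting the two instances of Eq. (1) gives $\beta(C_{e'}-C_e)>\ln3>1$, a contradiction. The rounded matching therefore covers no vertex of the claw. Its most expensive pair costs more than $\alpha/(2N)$ and can be replaced by a claw edge. ∎

It remains to show that a stop occurs this early with the stated probability. Appendix E does so by proving that $\nu(\beta)$ crosses $\lambda_k$ while $\beta$ is a small multiple of $N^{3/2}$, and then estimating the chance that a stage falls close enough to the crossing.

## IV. CONCLUSION

For dilute exponential problems, the criterion of Ref. [1] fails with probability of order $N^{-1/4}$ under the published schedule. No finer geometric schedule improves this order. The error probability passes from zero to one as $\eta$ decreases through the scale $N^{-1/4}$. The convergence of the mean-field plan to the optimum is unaffected, and the two extra counts of Sec. II B remove the errors.

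We have not computed the constants in Theorem 1 or the excess cost of a wrong output. Condition (4) is used to split the problem into small independent clusters. Whether the same law holds for $c_*\ge1$ remains open.

## APPENDIX A: PROOF OF PROPERTY 2: TYPICAL COST MATRICES

We use the Chernoff and Efron–Stein inequalities in their standard forms [13].

(a) The first claim is a Chernoff bound. For a small constant $\delta$, any plan of mass $k$ has $\delta N$ rows and $\delta N$ columns with sums at most $1-\delta$. If $A$ is large, a union bound over the $2^{N_1+N_2}$ submatrices shows that every such submatrix has at least $\delta^2AN/2$ costs below $A/N$, except with exponentially small probability. If $\nu\ge A/N-1/\beta$, Eq. (1) gives each of these entries mass at least $\delta^2/4$. For large $A$ their total exceeds $k$, which is impossible.

(b), (c) The expected numbers of costs above $1.5\ln N$ and $1.4\ln N$ are $N^{0.5}$ and $N^{0.6}$. Chernoff bounds give the claim on $C_{\max}$ and show that at most $N^{0.7}$ costs exceed $1.4\ln N$.

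Take a large constant $A'>A$. In the graph of costs below $A'/N$, count the components that are claws with all costs below $A/N$. This count has mean $\Omega(N)$ and variance $O(N)$. Condition on the costs below $A'/N$. For large $A'$, the total of the sums (5) over these claws has mean at most $\kappa/16$ per claw, and variance $O(N)$. With probability $1-O(1/N)$ it is at most $\kappa/8$ per claw, so half of the claws satisfy Eq. (5). At most $2N^{0.7}$ of them meet a cost above $1.4\ln N$. The same argument applies to single edges.

Shielding depends only on the set of edges below $A/N$ and on the costs of the other edges. Given these data, the costs below $A/N$ are independent, with density $(1+o(1))N/A$. Chernoff bounds on a grid of intervals now give (c).

(d) The exploration of a cluster is dominated by a two-type branching process whose mean over two generations is at most $c_2^2<1$. The number of vertices thus has an exponential tail. An exploration tree with $n$ vertices has two extra edges with probability $O(n^4/N^2)$. This proves the first two claims. The sum $\sum_Xd_X^{20}$ has mean $O(N)$, and Efron–Stein applied to the edges gives variance $O(N)$.

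(e) The Coppersmith–Sorkin formula, proved in Refs. [9,10], states that
$$EU_k=\sum_{i,j\ge0,\ i+j<k}\frac1{(N_1-i)(N_2-j)}.$$
It gives $N\,E\lambda_k\to c_*\ge\alpha$.

Let $n=\lfloor\delta N\rfloor$ with $\delta$ small, and let $|j-k|\le n$. Resampling a row increases $U_j$ by at most $\lambda_{j+1}$, since an optimal $(j+1)$-matching contains $j$ pairs avoiding that row. Also $\lambda_{j+1}\le U_{j+n}/n$, and the row-by-row greedy matching gives $EU_{j+n}^2=O(1)$. Efron–Stein yields $\operatorname{Var}U_j=O(1/N)$.

The entropy of a plan is $O(N\ln N)$. For $\beta\ge N^{1.1}$, the least free energy at mass $j$ is therefore $U_j+o(1)$. It is convex in $j$, with derivative $\nu(\beta)$ at $k$. Both $\nu(\beta)$ and $\lambda_k$ thus lie between $(U_k-U_{k-n}-o(1))/n$ and $(U_{k+n}-U_k+o(1))/n$. For small $\delta$, Chebyshev's inequality proves (e). ∎

## APPENDIX B: MEAN-FIELD PLANS ON CLUSTERS

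Let $\tilde G(\beta,\nu)$ minimize $\Psi$ among plans supported on $\Gamma$, and let $\tilde K$ be its mass. It solves Eq. (1) separately on each cluster. On an isolated edge it equals $h(\beta(C_e-\nu)/3)$.

*Lemma 1.* If $\beta\ge N^{1.1}$ and $\nu\le(c_1+c_2)/(2N)$, then $\|G-\tilde G\|_1\le N^{-20}$ for large $N$.

*Proof.* By Eq. (3), entries outside $\Gamma$ are at most $\exp(-\Omega(N^{0.1}))$. Deleting them lowers the linear part of $\Psi$ and changes the rest by less than $N^{-50}$. Hence $\Psi(\tilde G)\le\Psi(G)+N^{-50}$, and Eq. (2) applies. ∎

A *circuit* $\gamma$ is a path or cycle in a cluster, with alternating signs $\gamma_e=\pm1$. Its vertex sums vanish except at the ends of a path. Its *length* $|\gamma|$ is its number of nonzero coordinates. Its *charge* is $\sum_e\gamma_e\in\{0,\pm1\}$, and its *energy* is
$$E_\gamma(\nu)=\sum_e\gamma_e(C_e-\nu).$$

We count circuits up to sign. A cluster of size $d$ with at most one cycle has at most $d^2$ circuits, and any two different circuits are linearly independent. Given $\Gamma$, a nonzero integer combination of its costs has density $O(N)$. At fixed $\nu$, the energies of two different circuits have joint density $O(N^2)$. Our use of these bounds follows the isolation arguments of Ref. [11].

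A *ground state* at $\nu$ is a matching $M$ minimizing $\sum_e(C_e-\nu)M_e$. A signed circuit is *admissible* if $M+\gamma$ is a matching. Its energy is then nonnegative.

*Lemma 2.* On a cluster of size $d$, we have $\tilde G-M=\sum_a\theta_a\gamma_a$, with at most $d$ different admissible circuits and $\theta_a>0$. The coordinates of $\tilde G$ satisfy $|z_f-M_f|=\sum_{a:f\in\gamma_a}\theta_a$. For every admissible $\gamma$,
$$\min_{f\in\gamma}|z_f-M_f|\le h(\beta E_\gamma/|\gamma|)\le\max_{f\in\gamma}|z_f-M_f|.$$
In particular, $\theta_a\le h(\beta E_{\gamma_a}/|\gamma_a|)\le1/2$.

*Proof.* Join every vertex to one extra node, oriented from this node to the rows, then to the columns, and back. The coordinates of a plan form a circulation. Decompose $z-M$ into at most $d$ cycles that agree with it in sign [14]. These are admissible circuits. Multiplying Eq. (1) by $\gamma_e$ and summing gives $\beta E_\gamma=-\sum_{f\in\gamma}L(|z_f-M_f|)$, which proves the inequalities. ∎

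*Lemma 3.* Consider Eq. (1) on a graph with $d$ coordinates.

(a) At fixed $\nu$, or at fixed integer mass, $G_e$ is nonincreasing in $C_e$. While $G_e\in[1/4,3/4]$, we have $|\partial G_e/\partial C_e|\ge\beta/(8d^2)$.

(b) $\|\partial_\nu G(\beta,\nu)\|_1\le\beta d$ and $\|\beta\,\partial_\beta G(\beta,\nu)\|_1\le d$.

*Proof.* (a) Differentiation gives $-\partial G_e/\partial C_e=\beta\max_u u_e^2/(u^THu)$, the maximum being over allowed variations. Use the network above, splitting the extra node into a source and a sink if the mass is fixed. The net flow across each cut is an integer. Delete the arcs whose flow is within $1/(4d)$ of an integer. Their deviations total less than $1/4$, so $e$ is not a bridge of what remains. A remaining cycle through $e$ gives a variation with $|u_e|=1$ and $u^THu\le8d^2$.

(b) The first bound follows from $H\partial_\nu G=\beta\mathbf1$ and Eq. (2). For $u=\beta\,\partial_\beta G$, we have $u^THu=\sum_fL(z_f)u_f$. Since $z(1-z)L(z)^2\le1$, the Cauchy–Schwarz inequality gives $u^THu\le d$, and Eq. (2) applies again. ∎

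## APPENDIX C: PROOF OF PROPERTY 3: PROBABILITY OF AN ACCIDENTAL STOP

Put $m=N^2/\beta$. By Property 2 and Eq. (6), we may assume $\beta>N/A$ and $C_{\max}>1.5\ln N$. We will modify the plan directly, in a way that changes the count but preserves frustration.

### 1. Moves

Call an edge a *candidate* if the other edges meeting it have total mass below $\kappa/2$, and
$$G_e=\tfrac12+(2q_e-1)\kappa+\zeta_e,\qquad q_e\in\{-1,0,1\},\quad|\zeta_e|<\kappa/2.$$
Candidates are disjoint, and changing their labels $q_e$ preserves the set of candidates. A candidate exceeds $1/2$ exactly when $q_e=1$. Its endpoints are never frustrated.

Let $C^\circ$ be the matrix given by Eq. (1) after all labels are reset to zero, with $\nu$ unchanged. Since $L'\le5$ near $1/2$, for any labels
$$|C_e-C_e^\circ|\le30\kappa/\beta\le\alpha/(8N)\qquad\text{for all }e.$$
Call a candidate *free* if all entries of $C^\circ$ in its row and column lie in $(\alpha/(4N),1.45\ln N)$. This notion does not depend on the labels.

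Pair the free candidates uniformly at random, leaving at most one unpaired. A pair is *neutral* if its labels sum to zero. A *move* changes the labels of neutral pairs among $(0,0)$, $(1,-1)$, and $(-1,1)$, and recomputes $C$ from Eq. (1). Moves preserve the mass $k$, the event $\mathcal F_\beta$, and the number $n_0$ of neutral pairs. They keep the costs positive and leave the position and value of $C_{\max}$ unchanged.

Suppose that $\mathcal S_\beta\cap\mathcal T$ holds. Every candidate has $|C_e-\nu|\le1/\beta$, so there are $O(m)$ candidates. For a shielded edge, define $g$ by $3L(g)=\beta(\nu-C_e)$. Then $G_e\le g\le G_e+\kappa/4$. If $g\in(1/2-5\kappa/4,\,1/2-\kappa/2)$, the edge is a free candidate with label zero. By Property 2(c) and Eq. (6), there are $\Omega(m)$ such edges.

Over the random pairing, $n_0$ thus has mean $\Omega(m)$ and is always $O(m)$. So for some constant $c>0$, we have $n_0\ge cm$ with probability at least $c$.

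### 2. Conditional law of the labels

Equation (1) defines a diffeomorphism $(G,\nu)\mapsto C$, where $G$ ranges over interior plans of mass $k$. Its Jacobian is a constant times the determinant of $H$ on variations of zero mass. By the Cauchy–Binet formula, this determinant is
$$\mathcal J(G)=\sum_\tau a_\tau\prod_{f\in\tau}\frac1{z_f(1-z_f)},$$
where $\tau$ ranges over sets of coordinates and the $a_\tau\ge0$ are constants.

Moves are translations in $(G,\nu)$. Given the pairing and the class of configurations connected by moves, each configuration therefore has weight $e^{-\sum_eC_e}\mathcal J(G)$. This remains true given $C_{\max}$: a move fixes that coordinate of $C$, so its Jacobian is unchanged on the corresponding hyperplane.

By Eq. (1), a candidate $e=(i,j)$ enters $e^{-\sum C}$ through the factor
$$\exp\{[L(z_e)+N_2L(z_i)+N_1L(z_j)]/\beta\}.$$
This factor varies by a bounded ratio, because $\beta>N/A$. The conditional law is thus a mixture, indexed by $\tau$, of product laws on the neutral pairs. In each product law, all three states of a pair have probability $\Omega(1)$.

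Under each product law, the count of entries above $1/2$ is a constant plus $n_0$ independent Bernoulli variables with parameters bounded away from 0 and 1. It equals $k$ with probability $O(n_0^{-1/2})$. Hence
$$P'(\mathcal S_\beta\cap\mathcal F_\beta\cap\mathcal T)\le c^{-1}P'(\mathcal S_\beta\cap\mathcal F_\beta\cap\{n_0\ge cm\})=O(m^{-1/2})P'(\mathcal F_\beta).\qquad\blacksquare$$

## APPENDIX D: PROOF OF PROPERTY 4: PROBABILITY OF FRUSTRATION

Condition on a graph $\Gamma$ satisfying Property 2(d) and on the costs outside it. Apply Lemma 3(a) to the complete graph at mass $k$. The probability that some edge of $\Gamma$ has $|G_e-1/2|\le N^{-7}$ is $O(1/(N\beta))$. This is within both claimed bounds, so we exclude this event.

Suppose that $\mathcal T$ holds and some vertex is frustrated. By Lemma 1 it lies in a cluster $X$, say of size $d$. Whether or not the ground state $M$ at $\nu(\beta)$ covers this vertex, some coordinate of $G$ in $X$ differs from that of $M$ by at least $1/2$. The weights $\theta_1\ge\theta_2\ge\cdots$ of Lemma 2 thus sum to at least $1/2-N^{-20}$, while $\theta_1\le1/2$.

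If $\theta_2$ were absent or at most $N^{-8}$, the edges of $\gamma_1$ would have mass within $N^{-7}$ of $1/2$. Hence $e^{-q-1}<\theta_2\le e^{-q}$ for an integer $0\le q\le8\ln N$. It follows that
$$\theta_1\ge\max\Big(\frac12-d\theta_2,\frac1{3d}\Big),\qquad|L(\theta_1)|\le\frac{1-2\theta_1}{\theta_1}\le6d^2\theta_2.$$
Lemma 2 now gives, at $\nu(\beta)$,
$$0\le\beta E_{\gamma_1}\le6d^3e^{-q},\qquad0\le\beta E_{\gamma_2}\le d(q+1).\tag{D1}$$
Moreover, the mass of $X$ is within $2de^{-q}$ of $j/2$ for some integer $0\le j\le2d$.

We next replace $\nu(\beta)$ by a point independent of the costs of $X$. Let $K_X^{\rm out}(\nu)$ be the mass of the other clusters. Let $\nu^{(j)}$ minimize $|K_X^{\rm out}-k+j/2|$ on $[0,c_1/N]$. At $\nu(\beta)$, this absolute value is at most $3de^{-q}$.

Suppose first that $\beta\le N^{15/8}$. By Property 2(c), the isolated edges give $K_X^{\rm out}$ a slope $\Omega(N^2)\ge\beta$ on this interval. Thus $\beta|\nu(\beta)-\nu^{(j)}|\le6de^{-q}$, and at $\nu^{(j)}$
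$$\beta|E_{\gamma_1}|\le12d^3e^{-q},\qquad\beta|E_{\gamma_2}|\le7d(q+1).$$
For given $j$, $q$, and circuits, this has probability $O(d^4(q+1)e^{-q}N^2/\beta^2)$. Summing over these choices gives $O(d^9N^2/\beta^2)$. Summing over clusters gives $O(N^3/\beta^2)$.

Now let $\beta>N^{15/8}$. The function $K_X^{\rm out}$ increases by $\Omega(N^{1/8})$ over every subinterval of length $N^{-15/8}$. Hence $|\nu(\beta)-\nu^{(0)}|\le N^{-15/8}$, and both energies at $\nu^{(0)}$ have modulus at most $N^{-15/8+o(1)}$. The union bound over clusters gives $N^{3-15/4+o(1)}=N^{-3/4+o(1)}$.

Finally, one of $\gamma_1$, $\gamma_2$, $\gamma_1\pm\gamma_2$ has zero charge. Its energy does not depend on $\nu$, and has modulus at most $N^{o(1)}/\beta$ by Eq. (D1). The union bound gives $N^{2+o(1)}/\beta$. ∎

## APPENDIX E: PROOF OF THEOREM 1: LOWER BOUND AND SLOW COOLING

### 1. Setting

We look for a stop to which Property 5 applies. It is enough to find one on a subsequence of the stages, so we may assume $\eta\ge N^{-1/2}$.

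Condition on $\Gamma$ and the costs outside it, which fixes the stages. With probability $1-o(1)$, the event $\mathcal T$ has conditional probability $1-o(1)$, and we assume this. Replace the costs in $\Gamma$ by independent uniform variables on $[0,c_2/N]$. The squared Hellinger distance is $O(N^{-2})$ per edge, so probabilities change by $O(N^{-1/2})$. This is negligible for both claims.

Let $K_\infty(\nu)$ be the number of levels at most $\nu$, which is the size of the ground state. For $\nu<c_2/N$ it is a sum of independent cluster contributions, with variance $O(N)$. Its mean grows at rate $\Omega(N^2)$ because of the isolated edges.

Let $\nu_0\in[\alpha/(2N),c_1/N]$ be a median of $\lambda_k$. Then $EK_\infty(\nu_0)=k+O(\sqrt N)$, and Chebyshev's inequality gives
$$P(|\lambda_k-\nu_0|>T)=O(N^{-3}T^{-2})\tag{E1}$$
for $T=o(1/N)$.

Fix a small $\epsilon>0$. We will choose constants $r$, $\Lambda$, $B$, and $\delta$, in this order, depending on $\epsilon$. Select stages with temperatures $T_1<\dots<T_r$ such that
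$$\epsilon N^{3/2}T_1\in[1,e^2],\qquad T_{p+1}/T_p\in[\Lambda,e^2\Lambda].$$
From now on $\beta\in[1/T_r,1/T_1]$. Define the disjoint windows
$$W_0=[\nu_0-T_1,\nu_0+T_1],\qquad W_p=[\nu_0+2T_p,\nu_0+3T_p]\quad(1\le p\le r).$$

Let $\mathcal E$ be the event that $|\lambda_k-\nu_0|\le T_1/2$ and that the hypotheses of Property 5 hold with $T=T_1$. Each shielded claw qualifies with probability $\Omega(N^2T_1^2)$, independently. There are $\Omega(N)$ shielded claws in $\Gamma$, outside a further set of conditionings of probability $o(1)$. Together with Eq. (E1), this gives $P(\mathcal E)\ge1-O(\epsilon)$.

On $\mathcal E$, any stop in our range makes the algorithm err. Moving the cost of an isolated edge within $W_p$, $p\ge1$, changes neither $\mathcal E$ nor, on $\mathcal E$, the level $\lambda_k$.

### 2. Fluctuations of the mass

Almost surely, the ground state changes at each level below $c_2/N$ by a single circuit of charge 1. We call the length of that circuit the length of the level.

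Put $w=N^{-3/2}\ln^3N$. A cluster is *complex* if two different circuits satisfy $|E_\gamma(\nu_0)|\le2w$, and *simple* otherwise. The expected number of complex clusters is $N^{o(1)}$.

Consider a simple cluster and $\nu\in W_0$. Every circuit except possibly one, $\gamma$, has $|E(\nu)|>w$, and hence weight below $N^{-30}$ in Lemma 2. That lemma gives
$$\tilde G=M+h(\beta E_\gamma(\nu)/|\gamma|)\,\gamma+O(N^{-20}),\tag{E2}$$
where the middle term is present only if $\gamma$, suitably signed, is admissible. No other circuit has zero energy within $2w$ of $\nu_0$. The middle term therefore has nonzero mass exactly when the cluster has a level $\lambda$ in that range. If this level has length $\ell$, the cluster contributes
$$h(\beta(\lambda-\nu)/\ell)-\mathbf1\{\lambda\le\nu\}\tag{E3}$$
to $\tilde K-K_\infty$, up to a negligible error.

We need the mean density of the levels. The levels below $\lambda$ depend only on the set $S$ of edges cheaper than $\lambda$ and on their costs. By scaling, the expected number of those of length $\ell$ in a cluster with $n$ edges is
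$$\sum_Sa_{S,\ell}\,x^{|S|}(1-x)^{n-|S|},\qquad x=N\lambda/c_2,$$
with constants $0\le a_{S,\ell}\le d_X$. Its first two derivatives in $x$ are $O(d_X^2)$ and $O(d_X^3)$. By Property 2(d), the total density $\rho_\ell(\lambda)$ is $O(N^2\ell^{-18})$, and $\rho_\ell'=O(N^3)$. Only lengths $\ell=O(\ln N)$ occur.

For $|\lambda-\nu_0|\le2w$, take the signed number of levels of length $\ell$ of simple clusters between $\nu_0$ and $\lambda$, and subtract $\rho_\ell(\nu_0)(\lambda-\nu_0)$. Call the result $Z_\ell(\lambda)$, and extend it by constants outside this range. Its mean is at most $N^{o(1)}$ in modulus.

The clusters are independent, and each contributes at most one level. Symmetrization [13] turns the centered count on either side of $\nu_0$ into a simple random walk. Doob's inequality then gives
$$EZ_\ell^*(T)=O(\ell^{-9}N\sqrt T)+N^{o(1)},\qquad Z_\ell^*(T):=\sup_{|\lambda-\nu_0|\le T}|Z_\ell(\lambda)|.$$

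The expression (E3) is odd in $\lambda-\nu$ away from zero, so a constant density contributes negligibly. Up to $O(N^{-10})$, the simple clusters therefore contribute
$$\sum_\ell\int_{-\infty}^{\infty}[Z_\ell(\nu+\ell y/\beta)-Z_\ell(\nu)]\,|h'(y)|\,dy$$
to $\tilde K-K_\infty$. The derivative of this expression in $\ln\beta$ has the same form, with kernel $(y|h'(y)|)'$. For $\nu\in W_0$ and $\beta\ge1/T_p$, both are bounded by a constant times
$$Q_p=\sum_\ell\int_0^\infty Z_\ell^*((1+\ell y)T_p)\,e^{-y/2}dy,\qquad EQ_p=O(N\sqrt{T_p}).$$

A complex cluster contributes at most $d_X$ to the mass and, by Lemma 3(b), to its derivative in $\ln\beta$. For large $N$ we conclude that
$$E\big[|Y_p|\mathbf1_{\mathcal E}\big]=O(1),\qquad Y_p:=\frac{\tilde K(1/T_p,\lambda_k)-k}{N\sqrt{T_p}},\tag{E4}$$
with a constant independent of $\epsilon$, $r$, and $\Lambda$. Once $r$ and $\Lambda$ are fixed, Markov's inequality also gives a constant $B$ such that, with probability at least $1-\epsilon$,
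$$|\tilde K(\beta_{t+1},\nu)-\tilde K(\beta_t,\nu)|\le B\eta N^{1/4}\tag{E5}$$
for all $\nu\in W_0$ and all consecutive stages in our range.

Finally, with probability $1-o(1)$ there are at most $N^{1/2+o(1)}$ levels within $2w$ of $\nu_0$. Equation (E2) and Lemma 3(b) then give, with probability $1-o(1)$,
$$|\tilde K(\beta,\nu)-\tilde K(\beta,\nu')|\le N^{0.02}\qquad(\nu,\nu'\in W_0,\ |\nu-\nu'|\le N^{-1.99}).\tag{E6}$$

### 3. A change of sign

Condition on everything except the positions of the costs of the isolated edges within $W_1,\dots,W_r$. With probability $1-o(1)$, the window $W_p$ holds $\Theta(N^2T_p)$ of them. On $\mathcal E$, write
$$Y_p=\bar Y_p+\sum_{p'}\xi_{pp'},$$
where $\bar Y_p$ is the conditional mean and $\xi_{pp'}$ is the centered contribution of $W_{p'}$.

By Eq. (E4) and Markov's inequality, outside an event of probability $\epsilon$, at least half of the indices satisfy $|\bar Y_p|\le R$. Here $R=O(1/\epsilon)$ does not depend on $r$ or $\Lambda$. The $\xi_{pp}$ are independent and, by the central limit theorem, asymptotically normal with variances $\Theta(1)$. Choose $r$ so large that, with probability at least $1-\epsilon$, one of these indices has $\xi_{pp}>R+2$ and another has $\xi_{pp}<-R-2$.

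Put $x=T_{p'}/T_p$. The variance of $\xi_{pp'}$ is $O(x)$ for $p'<p$, and $O(xe^{-x/3})$ for $p'>p$. The terms with $p'\ne p$ thus have total variance $O(1/\Lambda)$. Choose $\Lambda$ so large that, with probability at least $1-\epsilon$, their sum has modulus below 1 for every $p$. Then
$$P\big(\mathcal E,\ \max_pY_p>1,\ \min_pY_p<-1\big)\ge1-O(\epsilon).\tag{E7}$$

### 4. An interval on which the count equals k

Group the stages into $O_\epsilon(N^{1/8})$ consecutive *blocks*, each spanning at most $N^{-1/8}$ in $\ln\beta$. Call a block, and its stages, *regular* if some $\nu'$ with $|\nu'-\lambda_k|\le N^{-1.99}$ has the following property. At every stage of the block and for all $|\nu-\nu'|\le\delta/N^2$, the plan $\tilde G(\beta,\nu)$ has exactly $k$ entries above $1/2$ and none within $N^{-2}$ of $1/2$.

*Lemma 4.* For each block, the probability that $\mathcal E$ holds and the block is not regular is $O(\delta/\epsilon)+o(1)$, uniformly over the blocks.

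*Proof.* Cut $W_0$ into $\lceil N^{1/8}\rceil$ equal *slots*. A slot is bad if it contains a level of a complex cluster. It is also bad if, at its midpoint and at the first stage of the block, a complex cluster has an entry within $N^{-1/10}$ of $1/2$. Other slots are good.

To bound the second possibility, fix an edge $e$. If its cluster is complex, with circuits $\gamma$ and $\gamma'$, then one of $\gamma$, $\gamma'$, $\gamma\pm\gamma'$ avoids $e$ and has energy at most $4w$ in modulus. This condition on the other costs has probability at most $N^{-1/2+o(1)}$. Given those costs, Lemma 3(a) puts $\tilde G_e$ within $N^{-1/10}$ of $1/2$ with probability at most $N^{-3/5+o(1)}$. Summing over edges, the expected fraction of bad slots of either kind is at most $N^{-1/10+o(1)}$.

Across a good slot and the block, entries of complex clusters move by at most $N^{-1/8+o(1)}$, by Lemma 3(b). Their rounding is therefore constant, with the required margin. With probability $1-o(1)$, all circuits of charge zero have $|E_\gamma|\ge N^{-3}$. By Eq. (E2), simple clusters then round to their ground states with the required margin, whenever $\nu$ is at least $\delta/N^2$ from every level.

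At such points the count equals $K_\infty(\nu)+J$, where $J$ is an integer constant on the slot. With probability $1-o(1)$, we have $|J|\le N^{0.001}$ in all good slots.

Call a level $\lambda_j\in W_0$ good if its slot is good and contains $\lambda_{j-J}$ and $\lambda_{j-J+1}$, and these two are at least $4\delta/N^2$ apart. If $\lambda_k$ is good, their midpoint can serve as $\nu'$. It is within $N^{-1.99}$ of $\lambda_k$ by Property 2(c).

With probability $1-o(1)$, every slot holds at most $N^{3/8+o(1)}$ levels, and bad slots and the ends of slots spoil only $o(\sqrt N)$ levels. Each short gap in a good slot spoils at most one more. Its endpoints belong to different clusters, so the expected number of short gaps is
$$O(N^4\,T_1\,\delta/N^2)=O(\delta\sqrt N/\epsilon).$$

Now condition on everything except the costs of the isolated edges that lie outside $W_0$. This fixes the levels in $W_0$ and which of them are good. The number of these edges below $W_0$ is binomial, with $\Omega(N)$ trials and parameter bounded away from 0 and 1. Each level in $W_0$ is therefore the $k$th level with probability $O(N^{-1/2})$. Multiplying by the number of spoiled levels proves the lemma. ∎

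### 5. Hitting the interval

In this step, constants may depend on $\epsilon$, except in the notation $O(\epsilon)$. Choose one $\nu'$ for each regular block, and put $\nu'=\lambda_k$ for the others. Define
$$y_t=\tilde K(\beta_t,\nu')-k.$$

Let $n$ be the number of isolated edges with cost in $W_1$. With probability $1-o(1)$, $n=\Theta(\sqrt N)$. These edges alone give $\partial_\nu\tilde K=\Omega(N^2)$ on $W_0$. By Lemma 1, there is thus a constant $\delta'>0$ such that $|y_t|\le\delta'$ forces $|\nu(\beta_t)-\nu'|\le\delta/N^2$. Consequently,
$$\text{a regular stage with }|y_t|\le\delta'\text{ is a stop.}\tag{E8}$$

We now vary these $n$ costs together, a device related to Chatterjee's method for bounding fluctuations from below [12]. Write them as $\nu_0+(2+u_e)T_1$, with $u_e$ uniform on $[0,1]$. Define $s$ and $\omega_e$ by
$$-\ln u_e=(1+s/\sqrt n)\,\omega_e,\qquad\sum_e\omega_e=n.$$
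The variable $n+s\sqrt n$ has a gamma law and is independent of $\omega$. The density of $s$ is bounded above, and is bounded below on bounded sets.

Condition on everything except $s$. On $\mathcal E$, these edges stay uniformly below $1/2$ for $\nu\in W_0$. Regularity therefore does not depend on $s$, and the $\nu'$ can be chosen independently of $s$. With probability $1-o(1)$, a fixed fraction of the $\omega_e$ lie in $[1/2,2]$. Differentiating the occupations of the isolated edges then gives
$$\partial y_t/\partial s=\Theta(N^{1/4})\qquad\text{for }|s|\le\sqrt n/2.\tag{E9}$$
Larger values of $|s|$ have probability $e^{-\Omega(n)}$.

By Eqs. (E6) and (E7), with probability $1-O(\epsilon)$ the sequence $y_t$ changes sign between two consecutive stages $t$ and $t+1$. If both lie in one block, Eq. (E5) gives $|y_t|\le B\eta N^{1/4}$. At the end of a block, Eq. (E6) adds $2N^{0.02}$ to this bound. By Eq. (E9), the probability that $y_t$ falls in this additional range at the end of some block is $O(N^{1/8+0.02-1/4})=o(1)$.

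There are $O(1/\eta)$ stages. By Eq. (E9), each has $|y_t|\le B\eta N^{1/4}$ with conditional probability $O(\eta)$. By Lemma 4, this happens at an irregular stage with total probability $O(\delta)+o(1)$. Choose $\delta$ to make this at most $\epsilon$. We obtain
$$P\big(\mathcal E,\ |y_t|\le B\eta N^{1/4}\text{ at some regular stage}\big)\ge1-O(\epsilon).\tag{E10}$$

If $B\eta N^{1/4}\le\delta'$, Eqs. (E8) and (E10) give $P_{\rm err}\ge1-O(\epsilon)$. Since $\epsilon$ is arbitrary, $P_{\rm err}\to1$ whenever $\eta N^{1/4}\to0$.

For the general lower bound, fix $\epsilon$ so that the probability in Eq. (E10) is at least $1/2$. Requiring $|s|\le4$ loses at most $1/16$. On the remaining event, Eq. (E9) places $s$ within $O(\eta)$ of the zero $s_t$ of $y_t$, for a regular stage with $|s_t|=O(1)$. The union of the intervals of radius $O(\eta)$ about such zeros, counted on $\mathcal E$, therefore has expected length $\Omega(1)$.

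By Eqs. (E8) and (E9), a stop occurs whenever $s$ is within $cN^{-1/4}$ of one of these zeros, for a constant $c>0$. When equal intervals are shrunk about their centers by a common factor, the length of their union shrinks by at most that factor. Since the density of $s$ is bounded below on bounded sets,
$$P_{\rm err}=\Omega\big(\min(1,N^{-1/4}/\eta)\big).$$
This completes the proof of Theorem 1. ∎

---

[1] P. Koehl and H. Orland, Phys. Rev. E **110**, 014108 (2024).

[2] M. Dell'Amico and S. Martello, Discrete Appl. Math. **76**, 103 (1997).

[3] J. Kosowsky and A. Yuille, Neural Netw. **7**, 477 (1994).

[4] P. Koehl and H. Orland, Phys. Rev. E **103**, 042101 (2021).

[5] R. Cominetti and J. San Martín, Math. Program. **67**, 169 (1994).

[6] J. Weed, arXiv:1806.01879.

[7] M. P. Friedlander, arXiv:2611.01584.

[8] J. Shkrob, arXiv:2611.30801.

[9] S. Linusson and J. Wästlund, Probab. Theory Relat. Fields **128**, 419 (2004).

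[10] C. Nair, B. Prabhakar, and M. Sharma, Random Struct. Algor. **27**, 413 (2005).

[11] R. Beier and B. Vöcking, SIAM J. Comput. **35**, 855 (2006).

[12] S. Chatterjee, Ann. Probab. **47**, 2140 (2019).

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[14] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows* (Prentice Hall, Englewood Cliffs, NJ, 1993).
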